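# Sharp block sizes and optimal rates of universality for high-dimensional linear models with block dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the minimum of an empirical risk under block dependent covariates with the minimum under Gaussian covariates having the same covariance. The parameter set is an arbitrary subset of a cube. Tsuda and Imaizumi proved universality for blocks of size $d=o(n^{1/4})$, up to logarithms. For Lipschitz losses and coordinates with $q>2$ moments, we show that the exact condition is $d=o(n^{(q-2)/(2q-2)})$. We also determine the worst-case error, up to logarithms, in three settings. It is $(d^3/n)^{1/4}$ for Lipschitz losses under four moments, and $n^{-1/3}$ for smooth Lipschitz losses with independent coordinates under six moments. It is $d/\sqrt n$ for smooth Lipschitz losses and bounded coordinates when the regularizer has a random linear term, as a ridge penalty with a random signal does. No convexity is required. The proofs use an exact second-order replacement for the Lindeberg expansion.

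## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the linear model $Y_i=X_i^\top\theta_0+\xi_i$, where $\theta_0\in\mathbb R^p$ and $p$ may be proportional to $n$. A loss $\ell_0$ and a regularizer $R_0$ define the estimator
$$
\hat\theta_{\mathbf X}\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\Big\{\frac1n\sum_{i=1}^n\ell_0(Y_i-X_i^\top\theta)+R_0(\theta)\Big\}.
$$
Suppose that the coordinates of $X_i$ form independent blocks of size at most $d$. We ask how large $d$ can be if the problem is to behave as it does for Gaussian covariates, and how accurate the Gaussian approximation is.

Exact descriptions of such estimators are usually derived for Gaussian designs (Bayati and Montanari, 2012; Thrampoulidis et al., 2018). Universality theorems transfer them to other designs. To transfer a property of the estimator, one compares minima over the set on which the property fails. This set is rarely convex, so the comparison is needed for arbitrary sets.

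For independent coordinates, Han and Shen (2023) obtained such a comparison by the Lindeberg method (Chatterjee, 2006; Korada and Montanari, 2011), with error about $n^{-1/6}$ for smooth losses. Lahiry and Sur (2024) introduced block dependence into this problem and treated sub-Gaussian designs with $d=o((n/\log n)^{1/5})$. Tsuda and Imaizumi (2024) allowed a general covariance and finitely many moments. Their main theorem has error about $(d^2/\sqrt n)^{1/3}$ for smooth losses and $(d^2/\sqrt n)^{1/21}$ for the absolute loss.

We show that, for Lipschitz losses and $q$ bounded moments, universality holds when $d=o(n^{(q-2)/(2q-2)})$ and can fail otherwise. The exact range is therefore $d=o(n^{1/3})$ under four moments and $d=o(n^{1/2})$ for bounded coordinates. The table gives three cases of our error bounds, with logarithms omitted. Each new bound in it has a matching lower bound.

| Setting | Earlier bound | Theorem 1 |
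|---|---|---|
| Absolute loss, four moments | $(d^2/\sqrt n)^{1/21}$ | $(d^3/n)^{1/4}$ |
| Smooth Lipschitz loss, $d=1$, six moments | $n^{-1/6}$ | $n^{-1/3}$ |
| Smooth Lipschitz loss, bounded coordinates, random linear term | $(d^2/\sqrt n)^{1/3}$ | $d/\sqrt n$ |

The proof writes the effect of replacing a block exactly as a second derivative multiplied by a bounded centered variable. These multipliers produce cancellation across all rows and blocks. To reach $d/\sqrt n$, we show that the cancellation also takes place within each row and each block of columns, although the minimizer itself may be unstable.

Two other lines of work are related. Montanari and Saeed (2022) prove universality, without a rate, for sub-Gaussian designs with asymptotically normal projections. Koehler and Sohn (2026) and Zhang et al. (2026) treat dependent coordinates in convex problems. To our knowledge, the bounds quoted above were the best available rates for arbitrary parameter sets. For maxima of sums of independent vectors, randomized interpolation was developed by Deng and Zhang (2020), and Chernozhukov et al. (2022) and Gao and Zhang (2026) obtained the exponents $1/4$ and $1/3$. Those results do not cover our risk, which is nonlinear in the blocks. Our interpolation is related to theirs. In particular, Gao and Zhang also use a randomly rescaled proxy and cut off a $1/t$ singularity along the path.

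### 1.1. Notation

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. For a matrix, $\|\cdot\|$ is the operator norm. Positive constants $C,C_1,c$ depend only on the constants $q,M,K$ introduced below and may change between lines. The letter $c_0$ denotes an absolute exponent. We assume $n\ge3$.

## 2. Setup with block dependence

### 2.1. Empirical risk

The vectors $X_1,\dots,X_n$ are i.i.d. and centered, with covariance $\Sigma/n$. They form the rows of $\mathbf X$. We condition on the noise, put $w=\theta-\theta_0$, and study
$$
H(w,\mathbf X)=\frac1n\sum_{i=1}^n\ell_i(X_i^\top w)+R(w),\qquad H^*_{\mathcal S}(\mathbf X)=\inf_{w\in\mathcal S}H(w,\mathbf X).
$$
Here $\mathcal S\subset[-L,L]^p$ is nonempty, $L\ge1$, and $R$ is any real function bounded below on this cube. All these objects may depend on $n$.

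### 2.2. Basic assumptions

Fix $M\ge1$ and $q\in(2,\infty]$.

**Assumption 1 (Covariates).** We have $p\le Mn$, $\lambda_{\max}(\Sigma)\le M$ and $\max_j\|\sqrt n\,(X_1)_j\|_q\le M$.

**Assumption 2 (Loss).** Each $\ell_i$ is $1$-Lipschitz.

We call the losses *$\kappa$-smooth* if each $\ell_i'$ is also $\kappa$-Lipschitz. After scaling, the absolute and Huber losses satisfy Assumption 2, and the Huber loss is smooth in this sense. For the absolute loss, Tsuda and Imaizumi impose Assumption 1 with $q=4$. Losses of faster growth are treated in Section 5.

The last assumption is used only for part (c) of the main theorem.

**Assumption 3 (Random linear term).** We have $R(w)=R_1(w)+g^\top w/n$, where $R_1$ is deterministic. The vector $g$ is independent of the designs and has independent coordinates with $\mathbb Eg_j^2\le M$. Each $g_j$ has a density $\rho_j$ satisfying $\rho_j(x)\le M\,\mathbb P(|g_j-x|\le M)$ for almost every $x$.

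For a suitable $M$, this covers any nondegenerate Gaussian law and any bounded density with bounded support.

### 2.3. Dependence structure

**Definition.** The design is *$d$-block dependent* if $[p]$ has a partition into cells $B_1,\dots,B_k$ of size at most $d$ such that the restrictions of $X_1$ to the cells are mutually independent.

We write $X_{ib}$ for $X_i$ with the coordinates outside $B_b$ set to zero. The size of the blocks enters our bounds through
$$
\sigma=\frac{d^{(q-1)/(q-2)}}{\sqrt n},
$$
which is read as $d/\sqrt n$ when $q=\infty$.

## 3. Main result of universality

### 3.1. Gaussian counterpart

Let $\mathbf G$ be independent of $\mathbf X$ and have i.i.d. $N(0,\Sigma/n)$ rows. Define
$$
\Delta_n=\mathbb E\,|H^*_{\mathcal S}(\mathbf X)-H^*_{\mathcal S}(\mathbf G)|.
$$
Under Assumption 3, both risks use the same $g$, and the expectation includes $g$. For every Lipschitz $f$,
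$$
|\mathbb Ef(H^*_{\mathcal S}(\mathbf X))-\mathbb Ef(H^*_{\mathcal S}(\mathbf G))|\le \operatorname{Lip}(f)\,\Delta_n.
$$
Thus $\Delta_n$ controls the quantity bounded in Theorem 1 of Tsuda and Imaizumi (2024).

### 3.2. Universality of empirical risk

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, the design is $d$-block dependent, and $\sigma\le1$. The following bounds hold for every nonempty $\mathcal S\subset[-L,L]^p$.*

*(a) With $r=q\wedge4$,*
$$
\Delta_n\le CL\,\sigma^{1-2/r}\log^2(e/\sigma).
$$

*(b) If the losses are $\kappa$-smooth, then with $r=q\wedge6$,*
$$
\Delta_n\le CL(1+\kappa L)^{1/3}\,\sigma^{1-2/r}\log^2(e/\sigma).
$$

*(c) If the losses are $\kappa$-smooth and Assumption 3 holds, then with $r=q$,*
$$
\Delta_n\le CL\{(1+\kappa L)\log n\}^{c_0}\,\sigma^{1-2/r}.
$$

For bounded $L$, part (a) gives $\Delta_n\to0$ whenever $d=o(n^{(q-2)/(2q-2)})$, with no logarithmic loss in $d$. This is the growth condition in the central limit theorem of Berk (1973) for a single sum of $d$-dependent variables, where it is known to be sharp. The next result shows that it is sharp here as well.

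**Theorem 2.** *Let $p=n\ge n_0(q)$, $1\le d\le n$, $M=4$ and $L=1$. In each case below, there is a $d$-block dependent design satisfying Assumption 1, with $\Sigma$ positive definite, for which $|\mathbb EH^*_{\mathcal S}(\mathbf X)-\mathbb EH^*_{\mathcal S}(\mathbf G)|$ is at least*

*(i) $c(\sigma\wedge1)^{1-2/q}$, for the absolute loss and a singleton $\mathcal S$;*

*(ii) $c(\sigma\wedge1)$, for a translate of the Huber loss and a singleton $\mathcal S$;*

*(iii) $c\sigma^{1-2/q}$ when $d=1$, for $\ell_i(z)=z$, $R=0$ and $\mathcal S=[-1,1]^p$.*

*In (i) and (ii), $R$ is arbitrary and may satisfy Assumption 3.*

Up to logarithms, part (a) of Theorem 1 is therefore optimal for $2<q\le4$ and all $d$. Part (b) is optimal for $2<q\le6$ and $d=1$. Part (c) is optimal for $q=\infty$ and all $d$.

### 3.3. Universality of estimator

Let $\hat w_{\mathbf X}$ and $\hat w_{\mathbf G}$ minimize the two risks over $\mathbb R^p$. Let $r_n$ be an applicable right-hand side in Theorem 1. The transfer argument of Han and Shen (2023) now gives the following.

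**Corollary 3.** *Let $\mathcal S\subset\mathbb R^p$ be measurable, $z\in\mathbb R$ and $\rho>0$. Suppose that each of the events*
$$
\|\hat w_{\mathbf X}\|_\infty>L,\quad \|\hat w_{\mathbf G}\|_\infty>L,\quad H^*_{\mathbb R^p}(\mathbf G)\ge z+\rho,\quad H^*_{\mathcal S}(\mathbf G)\le z+2\rho
$$
*has probability at most $\delta_n$. Then $\mathbb P(\hat w_{\mathbf X}\in\mathcal S)\le4\delta_n+2r_n/\rho$.*

## 4. Outline of proof with an exact replacement identity

### 4.1. Overview

Truncation, smoothing and discretization reduce Theorem 1 to the following setting. Let $\mathcal W$ be a finite set and $V:\mathcal W\to\mathbb R$. An *array* $U=(U_a)$, indexed by $a=(i,b)\in[n]\times[k]$, is a family of independent centered random vectors in $\mathbb R^{\mathcal W}$. Set
$$
z_i(w)=\sum_bU_{ib}(w),\qquad \mathcal H(w)=\sum_i\ell_i(z_i(w))+V(w),\qquad \mathsf m(U)=\frac1n\min_{\mathcal W}\mathcal H .
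$$
The function $V$ is deterministic, except that for $\mathcal W\subset[-1,1]^p$ we also allow $V=V_1+g^\top w$ with $g$ as in Assumption 3.

We compare arrays $U^0,U^1$ with $\operatorname{Cov}(U_a^0)=\operatorname{Cov}(U_a^1)$ for all $a$. Define
$$
\Gamma_r=\max_{j\in\{0,1\}}\max_{w}\frac1n\sum_a\mathbb E\big[\|U_a^j\|_\infty^{r-2}U_a^j(w)^2\big].
$$
Throughout this section, $0<\tau\le1$, $h\ge\log(e/\tau)$, $\ell_i\in C^2$, and
$$
|\ell_i'|\le1,\quad |\ell_i''|\le\kappa\le K/\tau,\quad \|U_a^j\|_\infty\le K\tau,\quad \Gamma_2\le K,\quad \log|\mathcal W|\le Knh. \tag{1}
$$

The soft minimum $F(U)=-\tau\log\sum_we^{-\mathcal H(w)/\tau}$ is within $Kn\tau h$ of $n\,\mathsf m(U)$. Let $\langle\cdot\rangle$ and $\operatorname{var}$ denote mean and variance under the Gibbs measure proportional to $e^{-\mathcal H/\tau}$. Inside brackets, $w,w'$ are independent samples from this measure. With $u_i=\ell_i'(z_i)$, the derivatives of $F$ in the entry $a=(i,b)$ along $s\in\mathbb R^{\mathcal W}$ are
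$$
D_aF[s]=\langle u_is\rangle,\qquad D_a^2F[s]=\langle\ell_i''(z_i)s^2\rangle-\tau^{-1}\operatorname{var}(u_is). \tag{2}
$$

### 4.2. Replacement identity

Let $\theta$ equal $0$ with probability $1/2$ and otherwise be uniform on $[0,\sqrt6]$, so that $\mathbb E\theta^2=1$. Let $J$ be uniform on $\{0,1\}$. Both are independent of each other and of everything else.

**Lemma 4.** *There is a fixed bounded function $\eta$, with $\mathbb E\eta(\theta,0)=\mathbb E\eta(\theta,1)=0$, that has the following property. For bounded centered random vectors $Z^0,Z^1$ with equal covariance and any $f\in C^2$,*
$$
\mathbb Ef(\theta Z^J)-\mathbb Ef(Z^0)=\mathbb E\big[\eta(\theta,J)\,(Z^J)^\top\nabla^2f(\theta Z^J)Z^J\big].
$$

The identity plays the role of a Stein kernel (see Fang and Koike, 2021), and it holds for discrete laws too.

For each $a$, take independent copies $\theta_a,J_a$ and an independent $I_a\sim\mathrm{Bernoulli}(t)$. Put
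$$
s_a=I_aU_a^{J_a},\qquad \eta_a=\eta(\theta_a,J_a),\qquad U_a^{(t)}=(1-I_a)U_a^0+\theta_as_a .
$$
With the Gibbs measure of $U^{(t)}$, define
$$
T(t)=\mathbb E\sum_a\eta_aD_a^2F[s_a]
=\mathbb E\Big\langle\sum_a\eta_a\ell_i''(z_i)s_a^2\Big\rangle-\frac1{2\tau}\mathbb E\Big\langle\sum_a\eta_aQ_a\Big\rangle, \tag{3}
$$
where $Q_a=\{u_i(w)s_a(w)-u_i(w')s_a(w')\}^2$.

**Lemma 5.** *Under (1), $\operatorname{Var}\mathsf m(U^j)\le Ch/n$. Suppose also that $|T(t)|\le n\tau D$ for all $t\in(0,1]$, and that the same holds with $U^0,U^1$ exchanged. Then*
$$
|\mathbb E\mathsf m(U^0)-\mathbb E\mathsf m(U^1)|\le C\tau\{h+D\log(e/\tau)\}.
$$

### 4.3. Bounds for $T(t)$

The first bound gives parts (a) and (b) of Theorem 1, and the second gives part (c). Both have hypotheses symmetric in $U^0,U^1$.

**Proposition 6.** *Assume (1), $\kappa\Gamma_4\le K\tau^3$ and $\Gamma_6\le K\tau^6$. Then $|T(t)|\le Cn\tau h$.*

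**Proposition 7.** *Assume (1), with $\mathcal W\subset[-1,1]^p$, $p\le Mn$ and $V=V_1+g^\top w$, where $g$ is as in Assumption 3. Suppose that $U_a^j(w)=w^\top A_a^j$, where $A_{ib}^j$ is centered and supported on $B_b$, and*
$$
\operatorname{Cov}(A_a^j)\preceq(K/n)I,\qquad \sqrt d\,\|A_a^j\|_2\le K\tau.
$$
*Then $|T(t)|\le Cn\tau\{(1+\kappa)\log n\}^{c_0}$.*

## 5. Application

### 5.1. Robust regression with a random signal

Let $R(w)=\lambda\|w+\theta_0\|_2^2/(2n)$ with fixed $\lambda>0$. Suppose that $\theta_0$ is independent of the design and the noise, and that $g=\lambda\theta_0$ satisfies the conditions in Assumption 3. Expanding the square gives the required form of $R$, up to a term that cancels in $\Delta_n$. Theorem 1(c) then yields the following.

**Corollary 8.** *In this model, take the Huber loss with threshold $1$ and a $d$-block dependent design satisfying Assumption 1 with $q=\infty$ and $d\le\sqrt n$. For every deterministic $\mathcal S\subset[-L,L]^p$,*
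$$
\Delta_n\le C(L\log n)^{c_0}\,d/\sqrt n.
$$

### 5.2. Squared loss

**Corollary 9.** *Let $\ell_i(z)=(z-\xi_i)^2$. Suppose that the design is $d$-block dependent, Assumption 1 holds and $\sigma\le1$. With $r=q\wedge6$, every $\nu\ge C_1L\log(e/\sigma)$ satisfies*
$$
\Delta_n\le C\nu L\,\sigma^{1-2/r}\log^2(e/\sigma)+\frac4n\sum_i\xi_i^2\mathbf 1\{|\xi_i|>\nu/2\}.
$$

This covers the ridge and lasso risks. If $L$ is bounded and the empirical laws of the $\xi_i^2$ are uniformly integrable, then $\sigma\to0$ suffices for universality. Tsuda and Imaizumi assume $q=16$ for this loss, and under that assumption the range becomes $d=o(n^{7/15})$.

### 5.3. Sub-Gaussian blocks

Assumption 1 controls higher moments only in coordinate directions. Control in all directions permits $d=o(n)$.

**Theorem 10.** *Let the design be $d$-block dependent, with $p\le Mn$ and $d\le n$. Suppose that $\|\sqrt n\,X_{1b}^\top v\|_{\psi_2}\le M\|v\|_2$ for all $b$ and $v$. Under Assumption 2, parts (a) and (b) of Theorem 1 hold with $q=\infty$ and with $\sigma$ replaced by $\sqrt{(d/n)\log(en/d)}$.*

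Convergence for $d=o(n)$ falls within the framework of Montanari and Saeed (2022). Theorem 10 supplies the rates $(d/n)^{1/4}$ and $(d/n)^{1/3}$, up to logarithms.

## 6. Conclusion

For Lipschitz losses, minimization over an arbitrary subset of a cube permits exactly the block sizes allowed by the central limit theorem for one sum. Our rates are optimal up to logarithms in the cases listed after Theorem 2, and we do not claim optimality in the other cases. We also do not know whether Assumption 3 can be removed from Theorem 1(c), or whether the range of $d$ is sharp for the squared loss. As in earlier work, the sup-norm conditions in Corollary 3 must be checked for each estimator.

## Appendix A. Proof of main results

### A.1. Proof of Theorem 1

We use one perturbation bound repeatedly. If $E_1,\dots,E_n$ are independent centered vectors with covariances at most $(v^2/n)I$, then
$$
\mathbb E\sup_{\|w\|_\infty\le1}\frac1n\sum_i|E_i^\top w|
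\le v\sqrt{p/n}+\frac4n\mathbb E\Big\|\sum_i\epsilon_iE_i\Big\|_1\le Cv. \tag{4}
$$
Here the $\epsilon_i$ are independent signs, and the first inequality follows from symmetrization and contraction.

**Step 1: normalization.** Replace $\ell_i$ and $R$ by $\ell_i(L\,\cdot)/L$ and $R(L\,\cdot)/L$. This divides $\Delta_n$ by $L$, leaves $g$ unchanged, and reduces the problem to $L=1$. The smoothness constant is now at most $\bar\kappa=1+\kappa L$. In case (a), set $\bar\kappa=\infty$.

Put $\varepsilon=\sigma^{1-2/r}$, and let
$$
\tau=\varepsilon\ \text{ in (a)},\qquad \tau=\bar\kappa^{1/3}\varepsilon\ \text{ in (b)},\qquad \tau=\varepsilon\sqrt{\log n}\ \text{ in (c)}.
$$
Then $\tau\ge\varepsilon\ge\sigma\ge d/\sqrt n$. If $\tau>1$, the theorem follows from (4), so assume $\tau\le1$. We show that both minima are close in $L^1$ to the same constant. The couplings used below therefore do not affect the conclusion.

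**Step 2: truncation.** Let $e_a=\sqrt d\,\|X_a\|_2$. Minkowski's inequality gives $\|e_{ib}\|_q\le M\sqrt{d|B_b|/n}$. Define
$$
\bar X_a=X_a\mathbf 1\{e_a\le M\varepsilon\}-\mathbb E[X_a\mathbf 1\{e_a\le M\varepsilon\}].
$$
Then $\sqrt d\|\bar X_a\|_2\le2M\varepsilon$ and $\operatorname{Cov}(\bar X_a)\preceq(M/n)I$. If $q=\infty$, then $\bar X_a=X_a$. If $q<\infty$, the inequality $\varepsilon^q\ge\sigma^{q-2}$ gives
$$
\mathbb E\|X_a-\bar X_a\|_2^2\le\frac{(Md/\sqrt n)^q}{d(M\varepsilon)^{q-2}}=\frac{M^2}{n}\Big(\frac\sigma\varepsilon\Big)^{q-2}\le\frac{M^2\varepsilon^2}{n}. \tag{5}
$$
The row covariances are block diagonal. Hence (4) shows that replacing $\mathbf X$ by $\bar{\mathbf X}$ costs at most $C\varepsilon$ in $L^1$. Let $(\mathbf G,\bar{\mathbf G})$ be centered Gaussian with the joint covariance of $(\mathbf X,\bar{\mathbf X})$. Replacing $\mathbf G$ by $\bar{\mathbf G}$ costs at most $C\varepsilon$ for the same reason.

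On any finite subset of the cube, the array $w\mapsto\bar X_a^\top w$ satisfies
$$
\|U_a\|_\infty\le C\varepsilon,\qquad \Gamma_2\le C,\qquad \Gamma_r\le C\sigma^{r-2}=C\varepsilon^r \tag{6}
$$
in cases (a) and (b). Indeed, for finite $q$,
$$
\Gamma_q\le C\sum_b\mathbb Ee_{1b}^q\le C(d/n)^{q/2}\,p\,d^{q/2-1}\le C\sigma^{q-2},
$$
and Hölder's inequality interpolates between $\Gamma_2$ and $\Gamma_q$. For $q=\infty$, use $e_a\le M\sigma$.

**Step 3: a bounded substitute for the Gaussian design.** Write $\bar G_a=\operatorname{Cov}(\bar X_a)^{1/2}\gamma_a$, with $\gamma_a$ standard Gaussian in $\mathbb R^{B_b}$. Set
$$
\tilde G_a=c_b\,\bar G_a\mathbf 1\{\|\gamma_a\|_2\le\sqrt d+5\sqrt{\log n}\}.
$$
The discarded event has probability at most $n^{-12}$. By rotational invariance, a scalar $c_b=1+O(n^{-6})$ makes $\operatorname{Cov}(\tilde G_a)=\operatorname{Cov}(\bar X_a)$. Also, $\operatorname{Cov}(\tilde G_a-\bar G_a)\preceq Cn^{-7}I$, so this replacement costs at most $Cn^{-3}$ by (4). We have
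$$
\sqrt d\,\|\tilde G_a\|_2\le C(d+\sqrt{d\log n})/\sqrt n .
$$
In case (c), this is at most $C\tau$. In cases (a) and (b), it is at most $C(d/\sqrt n)^{2/3}\le C\varepsilon$. In those two cases, Cauchy–Schwarz and Gaussian moment bounds also give
$$
\mathbb E\big[(\sqrt d\|\tilde G_a\|_2)^{r-2}(\tilde G_a^\top w)^2\big]\le C(d/\sqrt n)^{r-2}\,\mathbb E(\bar G_a^\top w)^2 .
$$
Thus (6) holds for the array $w\mapsto\tilde G_a^\top w$ as well.

**Step 4: smoothing and discretization.** Convolve each loss with a smooth density at scale $\tau$. This changes the loss by at most $C\tau$, preserves its Lipschitz constant, and bounds its second derivative by $\kappa'=C(\bar\kappa\wedge\tau^{-1})$.

Partition $[-1,1]^p$ into at most $(3/\tau)^p$ cubes of side at most $\tau$. Let $\mathcal W$ consist of the centers of the cubes that meet $\mathcal S$. Let $V(w)$ be $n$ times the infimum of $R$ over the part of $\mathcal S$ in the cube of $w$. In case (c), do this for $R_1$ and add $g^\top w$. By (4) and $\mathbb E\|g\|_1\le Cn$, discretization costs at most $C\tau$ in $L^1$.

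**Step 5: comparison.** Take $U_a^0(w)=\bar X_a^\top w$ and $U_a^1(w)=\tilde G_a^\top w$. Condition (1) holds with $\kappa'$ in place of $\kappa$ and $h=\log(e/\tau)\le\log(e/\sigma)$.

In cases (a) and (b), (6) gives $\Gamma_j\le C\varepsilon^j$ for $r\le j\le6$. In case (a), it follows that $\kappa'\Gamma_4\le C\tau^3$ and $\Gamma_6\le C\tau^6$. In case (b), the same two bounds follow from $\Gamma_4\le(\Gamma_2\Gamma_6)^{1/2}\le C\varepsilon^3$. Proposition 6 and Lemma 5 bound the difference of the means by $C\tau h^2$.

In case (c), Proposition 7 and Lemma 5 bound it by $C\tau(\bar\kappa\log n)^{c_0}$. In all three cases, the standard deviations are at most $C\sqrt{h/n}\le C\tau h$. Adding the errors proves the theorem. ∎

### A.2. Proof of Theorem 2

A design with smaller blocks is also $d$-block dependent. Decreasing $d$ if necessary changes $\sigma\wedge1$ by at most a constant factor, and lets us assume that $\sigma$ is below a small constant depending on $q$.

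Take $k=\lfloor n/d\rfloor$ blocks of size $d$, and fill the remaining coordinates with independent signs divided by $\sqrt n$. On the $b$th block, let
$$
\sqrt n\,X_{1b}=\alpha^{-1/q}(\beta_b-\alpha)\mathbf 1_d+P\epsilon_b .
$$
Here $\beta_b\sim\mathrm{Bernoulli}(\alpha)$ with $\alpha\le1/16$, $\epsilon_b$ is a vector of independent signs, and $P$ projects onto $\mathbf 1_d^\perp$. All these variables are independent. Each coordinate on the right has $L^q$ norm at most $4$. The eigenvalues of $\Sigma$ belong to $\{1,\ d\alpha^{1-2/q}(1-\alpha)\}$.

Let $w$ equal $1$ on these blocks and $0$ elsewhere. Then
$$
S:=X_1^\top w=\sum_by_b,\qquad y_b=\frac{d\alpha^{-1/q}}{\sqrt n}(\beta_b-\alpha).
$$
Let $Z$ be centered Gaussian with variance $v=\mathbb ES^2$. In (i) and (ii), take $\mathcal S=\{w\}$.

(i) Choose $\alpha=1/(16k)$. Then $d\alpha^{1-2/q}\le\sigma^{2-4/q}\le1$ and $d\alpha^{-1/q}/\sqrt n\ge\sigma^{1-2/q}$. We have $\mathbb E|\sum_b(\beta_b-\alpha)|\le1/8$. A centered Gaussian variable with the same variance has mean absolute value greater than $0.19$. Hence $\mathbb E|Z|-\mathbb E|S|\ge c\sigma^{1-2/q}$.

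(ii) Choose $\alpha=d^{-q/(q-2)}/16$. Then $d\alpha^{1-2/q}\le1$, $v\in[1/36,1]$ and $|y_b|\le4\sigma$. Moreover,
$$
\sum_b\mathbb Ey_b^3=16^{1/q}(1-2\alpha)v\sigma\ge c\sigma.
$$
Let $\ell$ be the Huber loss with $\ell''=\mathbf 1_{[-1,1]}$. Put $\varphi(z)=\mathbb E\ell(z-\Xi)$, where $\Xi\sim N(1,1)$. All derivatives of $\varphi$ of positive order are bounded.

Replace the $y_b$ one at a time by Gaussian variables and expand to third order. The remainders sum to $O(\sigma^2)$. A second such replacement shows that the expectation of $\varphi'''$ at each intermediate sum is $\mathbb E\varphi'''(Z)+O(\sigma)$. Therefore
$$
\mathbb E\varphi(S)-\mathbb E\varphi(Z)=\tfrac16\,\mathbb E\varphi'''(Z)\sum_b\mathbb Ey_b^3+O(\sigma^2).
$$
Here $\mathbb E\varphi'''(Z)=f(-1)-f(1)\ge c$, where $f$ is the $N(-1,1+v)$ density. For small $\sigma$, the displayed difference is at least $c\sigma$. It is an average over translates of $\ell$, so some translate satisfies the same bound.

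(iii) Use the design of (i) with $d=1$. Then $H^*_{\mathcal S}(\mathbf X)=-n^{-1}\sum_j|\sum_i(X_i)_j|$, and each column sum has the law of $S$. The calculation in (i) applies. ∎

### A.3. Proof of Corollary 3

Let $\mathcal Q=[-L,L]^p$. We may assume that $\mathcal S\cap\mathcal Q$ is nonempty. Outside the four listed events, the gap $H^*_{\mathcal S\cap\mathcal Q}-H^*_{\mathcal Q}$ exceeds $\rho$ for $\mathbf G$. If also $\hat w_{\mathbf X}\in\mathcal S$, the gap is zero for $\mathbf X$. The two gaps differ by at most $2r_n$ in $L^1$, so Markov's inequality gives the result. ∎

## Appendix B. Proof of lemmas and propositions

Since $|\ell_i'|\le1$, changing one entry of an array by at most $C\tau$ in sup norm changes every Gibbs probability by at most a constant factor. We call this property *comparability*.

We also use two standard maximal inequalities, in which $\omega$ ranges over a set of size $N$. Let $\zeta_a$ be independent centered variables bounded by a constant, and let $c_a(\omega)$ be deterministic. For every $\lambda>0$,
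$$
\mathbb E\max_\omega\Big\{\Big|\sum_a\zeta_ac_a(\omega)\Big|-\lambda\sum_ac_a(\omega)^2\Big\}\le\frac{C\log(2N)}\lambda . \tag{7}
$$
If $Z_a(\cdot)$ are independent with $0\le Z_a\le B$, then
$$
\mathbb E\max_\omega\sum_aZ_a(\omega)\le2\max_\omega\sum_a\mathbb EZ_a(\omega)+B\log N. \tag{8}
$$
Both follow by bounding the maximum by the logarithm of a sum of exponentials. For (7), use Hoeffding's lemma. For (8), use $e^x\le1+2x$ on $[0,1]$.

### B.1. Proof of Lemma 4

Put $\phi_j(x)=\mathbb E[(Z^j)^\top\nabla^2f(xZ^j)Z^j]$. Equality of covariances gives $\phi_0(0)=\phi_1(0)=:\phi_*$. For $y\in[0,\sqrt6]$, define
$$
k_y(x)=2\sqrt6\,(y-x)_+\mathbf 1\{x>0\}-y^2\mathbf 1\{x=0\}.
$$
Then $\mathbb Ek_y(\theta)=0$. Since $Z^j$ is centered, Taylor's formula gives
$$
\mathbb Ef(yZ^j)=f(0)+\int_0^{\sqrt6}(y-x)_+\phi_j(x)\,dx=f(0)+\frac{y^2}2\phi_*+\mathbb E[k_y(\theta)\phi_j(\theta)].
$$
Average this identity over $(y,j)$ distributed as $(\theta,J)$, and subtract the identity for $(y,j)=(1,0)$. The first two terms cancel because $\mathbb E\theta^2=1$. The lemma follows with
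$$
\eta(x,j)=\mathbb E\,k_\theta(x)-2\,\mathbf 1\{j=0\}\,k_1(x). \qquad ∎
$$

### B.2. Proof of Lemma 5

Let $\hat w$ minimize $\mathcal H$. Resampling $U_a$ as $U_a'$ increases the minimum by at most $|U_a'(\hat w)-U_a(\hat w)|$. Resampling $g_j$ increases it by at most $|g_j'-g_j|$. The one-sided Efron–Stein inequality and (8) give
$$
\operatorname{Var}(\min\mathcal H)\le4\,\mathbb E\max_w\sum_aU_a(w)^2+Cn\le Cnh .
$$

Next, $\Phi(t)=\mathbb EF(U^{(t)})$ is a polynomial in $t$. Applying Lemma 4 conditionally on the other entries gives
$$
\Phi'(t)=\sum_a\big(\mathbb E[F\mid I_a=1]-\mathbb E[F\mid I_a=0]\big)=\sum_a\mathbb E\big[\eta_aD_a^2F[s_a]\mid I_a=1\big]=\frac{T(t)}t.
$$
We also need a bound near $t=0$. By (2), $|D_a^2F[s]|\le C\tau^{-1}\langle s^2\rangle$. In the $a$th term of this bound, replace the entry $a$ defining the Gibbs measure by an independent copy of the unconditioned $U_a^{(t)}$. Comparability gives
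$$
|\Phi'(t)|\le C\tau^{-1}\,\mathbb E\Big\langle\sum_av_a\Big\rangle\le Cn/\tau,\qquad v_a(w):=\mathbb EU_a^0(w)^2 .
$$
Integrate this bound on $[0,\tau^2]$, and integrate $n\tau D/t$ on $[\tau^2,1]$. The law of the array at $t=1$ is unchanged when $U^0,U^1$ are exchanged. Joining the two paths and adding the soft minimum error proves the lemma. ∎

### B.3. Proof of Proposition 6

Put $m_a=\|s_a\|_\infty\le K\tau$. By (8), the hypotheses and $\kappa\tau\le K$,
$$
\mathbb E\max_w\sum_as_a^2\le Cnh,\quad \kappa\,\mathbb E\max_w\sum_am_a^2s_a^2\le Cn\tau^3h,\quad \mathbb E\max_w\sum_am_a^4s_a^2\le Cn\tau^6h. \tag{9}
$$
Every use of (7) below is conditional on all variables except the $\theta_a$.

**Step 1: a weighted variance bound.** We claim that
$$
\mathbb E\sum_am_a^2\operatorname{var}(u_is_a)\le Cn\tau^4h. \tag{10}
$$
Fix $a$ and all variables except $\theta_a$. Let $f(x)$, $v(x)$ and $\langle\cdot\rangle_x$ denote $F$, $\operatorname{var}(u_is_a)$ and the Gibbs mean when $\theta_a=x$.

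Changing $x$ to $y$ in $[0,\sqrt6]$ changes $u_i(w)$ by at most $\sqrt6\kappa|s_a(w)|$. Variance is the smallest mean squared distance to a constant, so comparability gives
$$
v(x)\le C_1v(y)+C\kappa^2\langle s_a^4\rangle_y .
$$
Use (2), the bound $\kappa m_a^2\le C\tau$, and comparability again to obtain
$$
v(x)\le-C_1\tau f''(y)+C\kappa\tau\langle s_a^2\rangle_x .
$$
Average $x$ over the law of $\theta$, and average $y$ with density $\mathbb P(\theta>y)/\mathbb E\theta$. The variable $\zeta_a=1-2\,\mathbf 1\{\theta_a=0\}$ is a centered sign, and
$$
\int_0^{\sqrt6} f''(y)\,\mathbb P(\theta>y)\,dy=\mathbb E_{\theta_a}f'(\theta_a)-f'(0)=\mathbb E_{\theta_a}[\zeta_a\langle u_is_a\rangle].
$$
Multiply by $m_a^2$, which does not depend on $\theta_a$, and sum over $a$. A linear function of $(u_i)\in[-1,1]^n$ is maximized at a vertex. Thus the left side of (10) is at most
$$
C\tau\,\mathbb E\max_{w,\ \alpha\in\{\pm1\}^n}\Big|\sum_a\zeta_a\alpha_im_a^2s_a(w)\Big|+C\kappa\tau\,\mathbb E\max_w\sum_am_a^2s_a(w)^2 .
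$$
Inequality (7) with $\lambda=\tau^{-3}$, together with (9), proves (10).

**Step 2: the first term of (3).** By (7) with $\lambda=\tau^{-2}$ and by (9), its absolute value is at most
$$
\kappa\,\mathbb E\max_{w,\ \alpha\in\{\pm1\}^n}\Big|\sum_a\eta_a\alpha_is_a(w)^2\Big|\le\kappa\tau^{-2}\,\mathbb E\max_w\sum_as_a^4+C\kappa\tau^2nh\le Cn\tau h .
$$

**Step 3: the second term of (3).** Round $u_i(w)$ and $u_i(w')$ to a grid in $[-1,1]$ of mesh $\tau^2$, and let $\tilde Q_a$ be the resulting value of $Q_a$. There are at most $e^{Cnh}$ choices of $w,w'$ and the two rounded vectors. Both $Q_a$ and $\tilde Q_a$ are at most $4m_a^2$, so
$$
|Q_a-\tilde Q_a|+\tau^{-2}|Q_a^2-\tilde Q_a^2|\le C\tau^2\{s_a(w)^2+s_a(w')^2\}.
$$
Apply (7) with $\lambda=\tau^{-2}$ over all these choices, and bound the rounding errors by (9). This gives
$$
\mathbb E\Big\langle\Big|\sum_a\eta_aQ_a\Big|\Big\rangle\le\tau^{-2}\,\mathbb E\Big\langle\sum_aQ_a^2\Big\rangle+Cn\tau^2h .
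$$
Finally, $\langle Q_a^2\rangle\le8m_a^2\operatorname{var}(u_is_a)$. By (10), the right side is at most $Cn\tau^2h$. Substitution in (3) completes the proof. ∎

### B.4. Two consequences of the random linear term

In this subsection, $W:\mathcal W\to\mathbb R$ is deterministic and $\langle\cdot\rangle_0$ is the Gibbs mean for $W(w)+g^\top w$ at temperature $\tau$. Define the convex, increasing functional
$$
\Psi(y)=\tau\log\langle e^{y/\tau}\rangle_0,\qquad y\in\mathbb R^{\mathcal W}.
$$
The first lemma is a weighted form of a familiar argument for random field models, in which averaging over the field bounds the susceptibility (compare Aizenman and Wehr, 1990).

**Lemma 11.** *Suppose that $\Theta(g)>0$ and that $\log\Theta$ is $2$-Lipschitz in each coordinate. Then $\mathbb E[\Theta\operatorname{var}_0(w_j)]\le C\tau\,\mathbb E\Theta$ for every $j$.*

*Proof.* Fix the other coordinates of $g$, and write $v(x)=\operatorname{var}_0(w_j)$ when $g_j=x$. Since $\partial_{g_j}\langle w_j\rangle_0=-v/\tau$ and $|w_j|\le1$, we have $\int v\le2\tau$. Assumption 3 and Fubini's theorem give
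$$
\int v\,\Theta\,\rho_j\,dx\le M\,\mathbb E\int_{|x-g_j|\le M}v(x)\Theta(x)\,dx\le2Me^{2M}\tau\,\mathbb E\Theta. \qquad ∎
$$

**Lemma 12.** *Let $y_1,\dots,y_N$ be independent random functions on $\mathcal W$, independent of $g$, with $|y_l|\le C\tau$. Suppose that, for all $w,w'$,*
$$
\Big|\sum_l\mathbb Ey_l(w)\Big|\le D,\qquad\sum_l\mathbb Ey_l(w)^2\le D,\qquad\sum_l\mathbb E\{y_l(w)-y_l(w')\}^2\le\sum_j\mu_j(w_j-w_j')^2,
$$
*where $\mu_j\ge0$ and $\sum_j\mu_j\le D$. Then $\mathbb E\exp\Psi(\sum_ly_l)\le e^{CD}$.*

*Proof.* Centering changes $\Psi$ by at most $D$ and preserves the hypotheses, so assume $\mathbb Ey_l=0$. Let $\iota_l$ be independent $\mathrm{Bernoulli}(x)$ variables. Put
$$
y^x=2\sum_l\iota_ly_l,\qquad \phi(x)=\mathbb Ee^{\Psi(y^x)}.
$$
At $x=1/2$, the function $\sum_ly_l$ is the average of $y^x$ and its complementary sum, which has the same law. By convexity, it suffices to bound $\phi(1/2)$.

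Let $\langle\cdot\rangle_x$ be the Gibbs mean tilted by $e^{y^x/\tau}$. For an independent copy $y_l'$ of $y_l$, put $\delta_l=\tau\log\langle e^{2y_l'/\tau}\rangle_x$. Then
$$
\phi'(x)=\frac1{1-x}\sum_l\mathbb E\big[(1-\iota_l)e^{\Psi(y^x)}(e^{\delta_l}-1)\big].
$$
Since $|y_l'|\le C\tau$, we have
$$
\delta_l\le2\langle y_l'\rangle_x+C\tau^{-1}\operatorname{var}_x(y_l'),\qquad |\delta_l|\le C\langle|y_l'|\rangle_x,\qquad e^{\delta_l}-1\le\delta_l+C\delta_l^2 .
$$
Integrating over $y_l'$ removes the linear term. The remaining terms are nonnegative, so we can drop the factor $1-\iota_l$. For $x\le1/2$, this yields
$$
\phi'(x)\le C\,\mathbb E\Big[e^{\Psi(y^x)}\Big(D+\tau^{-1}\sum_j\mu_j\operatorname{var}_x(w_j)\Big)\Big].
$$
Moreover, $\partial_{g_j}\Psi(y^x)=\langle w_j\rangle_0-\langle w_j\rangle_x\in[-2,2]$. Conditionally on $y^x$, apply Lemma 11 with $W-y^x$ in place of $W$ and with $\Theta=e^{\Psi(y^x)}$. We obtain $\phi'\le CD\phi$ on $[0,1/2]$. Since $\phi(0)=1$, the claim follows. ∎

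Now let $\langle\cdot\rangle$ be the Gibbs mean for $W+g^\top w+\varphi$, where $\varphi$ is any function on $\mathcal W$. For any function $\psi$, Jensen's inequality and $\tau\le1$ give
$$
\langle e^\psi\rangle\le\langle e^{\psi/\tau}\rangle^\tau=e^{\Psi(\psi-\varphi)-\Psi(-\varphi)}\le e^{\Psi(\psi-\varphi)+\Psi(\varphi)} .
$$
For random $\varphi$ and $\psi$, Cauchy–Schwarz therefore yields
$$
\mathbb E\langle e^{\psi/2}\rangle\le\big(\mathbb Ee^{\Psi(\psi-\varphi)}\;\mathbb Ee^{\Psi(\varphi)}\big)^{1/2}. \tag{11}
$$

### B.5. Proof of Proposition 7

We leave out rows and then blocks of columns, following the pattern of El Karoui et al. (2013). Inequality (11) replaces the stability of the minimizer used in convex problems. Below, $\Lambda$ denotes a quantity of the form $C\{(1+\kappa)\log n\}^{c_0}$ that may increase between lines. Probabilities include the Gibbs samples $w,w'$.

Write $U_a^{(t)}(w)=A_a^\top w$ and $s_a(w)=x_a^\top w$. The triples $(A_a,x_a,\eta_a)$ are independent over $a$, and $\mathbb E[\eta_a\mid x_a]=0$. The vectors $A_a$ and $x_a$ are centered and supported on $B_b$. They have covariance at most $(C/n)I$ and Euclidean norm at most $C\tau/\sqrt d$.

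**Step 1: operator norms.** Let $\mathbf A$ and $\mathbf x$ be the $n\times p$ matrices with blocks $A_a^\top$ and $x_a^\top$. Let $\mathbf N$ be the $n\times\sum_b|B_b|^2$ matrix with blocks $\eta_a(x_a\otimes x_a)^\top$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $d_1\times d_2$ matrices $S_a$ with $\|S_a\|\le B$, it states that
$$
\mathbb P\Big(\Big\|\sum S_a\Big\|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{v+By/3}\Big),\quad v=\max\Big\{\Big\|\sum\mathbb ES_aS_a^\top\Big\|,\Big\|\sum\mathbb ES_a^\top S_a\Big\|\Big\}.
$$
For $\mathbf A$ and $\mathbf x$, both $B$ and $v$ are at most $C$. For $\mathbf N$, both are at most $C\tau^2/d$, because
$$
\sum_b\mathbb E\|x_{ib}\|_2^4\le\frac{C\tau^2}d,\qquad \sum_i\mathbb E(x_{ib}^\top Sx_{ib})^2\le\frac{C\tau^2}d\sum_i\mathbb E\|Sx_{ib}\|_2^2\le\frac{C\tau^2}d\|S\|_F^2
$$
for every matrix $S$. Hence, outside an event of probability $Cn^{-10}$,
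$$
\|\mathbf A\|+\|\mathbf x\|\le\Lambda,\qquad\|\mathbf N\|\le\Lambda\tau/\sqrt d . \tag{12}
$$

**Step 2: one row.** Fix $i$ and condition on the other rows. Take
$$
\varphi=\ell_i(z_i)-\ell_i(0),\qquad \psi=\pm\tau^{-1}\sum_b\eta_{ib}s_{ib}^2 .
$$
Then $\mathcal H-\varphi$ has the form $W+g^\top w$ of Section B.4. The $b$th summand of $\psi$ is centered and bounded by $C|s_{ib}(w)|$. Its increments are bounded by $C|x_{ib}^\top(w-w')|$. Lemma 12 therefore applies to $\pm z_i$ and to $\psi\pm z_i$, with $\mu_j=C/n$ and $D=C$.

Since $|\varphi|\le|z_i|$ and $y\mapsto y^\tau$ is subadditive,
$$
e^{\Psi(\psi-\varphi)}\le e^{\Psi(\psi+z_i)}+e^{\Psi(\psi-z_i)},\qquad e^{\Psi(\varphi)}\le e^{\Psi(z_i)}+e^{\Psi(-z_i)} .
$$
Thus (11) gives $\mathbb E\langle e^{\psi/2}\rangle\le C$. By Markov's inequality and a union bound, outside an event of probability $Cn^{-9}$,
$$
\max_i\Big|\sum_b\eta_{ib}s_{ib}(w)^2\Big|+\max_i\Big|\sum_b\eta_{ib}s_{ib}(w')^2\Big|\le\Lambda\tau. \tag{13}
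$$

**Step 3: one block of columns.** Fix $b$ and condition on the other blocks. Let $\mathbf A^-$ be $\mathbf A$ with the columns in $B_b$ set to zero, and put $z_i^-(w)=(\mathbf A^-w)_i$. We may assume $\|\mathbf A^-\|\le\Lambda$, since this event is determined by the conditioning and is implied by (12).

For a unit vector $\omega$ supported on $B_b$, let $\varphi=\sum_i\varphi_i$ and $\psi=\sum_i\psi_i$, where
$$
\varphi_i=\ell_i(z_i^-+A_{ib}^\top w)-\ell_i(z_i^-),\qquad\psi_i=\pm\frac d\tau\,\eta_{ib}(x_{ib}^\top\omega)^2\,\ell_i'(z_i^-)^2 .
$$
Again, $\mathcal H-\varphi$ has the form $W+g^\top w$. The pairs $(\varphi_i,\psi_i)$ are independent over $i$, and
$$
|\varphi_i|\le|A_{ib}^\top w|\le C\tau,\qquad|\psi_i|\le C\sqrt d\,|x_{ib}^\top\omega|\le C\tau .
$$
Their second moments are therefore at most $Cd/n$. Also, $\mathbb E\psi_i=0$, and Taylor's formula gives $|\mathbb E\varphi_i|\le C\kappa d/n$. With $\delta=w-w'$, their increments satisfy
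$$
|\varphi_i(w)-\varphi_i(w')|\le|A_{ib}^\top\delta|+\kappa|A_{ib}^\top w|\,|z_i^-(\delta)|,\qquad
|\psi_i(w)-\psi_i(w')|\le C\kappa\sqrt d\,|x_{ib}^\top\omega|\,|z_i^-(\delta)| .
$$
The expected squares of these increments sum to at most
$$
C\|\delta_{B_b}\|_2^2+C\kappa^2\frac dn\|\mathbf A^-\|^2\|\delta\|_2^2 .
$$
Lemma 12 applies to $\varphi$ and $\psi-\varphi$ with $D=\Lambda d$. By (11), $\mathbb E\langle e^{\psi/2}\rangle\le e^{\Lambda d}$.

Apply Markov's inequality over both signs, all $b$, and a $1/4$-net of at most $9^d$ vectors $\omega$ in each block. Outside an event of probability $Cn^{-9}$, this bounds every $\|\sum_i\eta_{ib}\ell_i'(z_i^-)^2x_{ib}x_{ib}^\top\|$ by $\Lambda\tau$. Replacing $\ell_i'(z_i^-)^2$ by $u_i^2$ changes the norm by at most $C\kappa\tau\|\mathbf x\|^2$. With (12), we obtain
$$
\max_b\Big\|\sum_i\eta_{ib}u_i(w)^2x_{ib}x_{ib}^\top\Big\|\le\Lambda\tau. \tag{14}
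$$

**Step 4: conclusion.** Suppose that (12)–(14) hold. Put $\delta=w-w'$ and $\alpha_i=u_i(w)-u_i(w')$. Then $\|\alpha\|_2\le\kappa\|\mathbf A\|\|\delta\|_2\le\Lambda\|\delta\|_2$. Expanding $Q_a=\{u_i(w)x_a^\top\delta+\alpha_ix_a^\top w'\}^2$ gives
$$
\sum_a\eta_aQ_a=\sum_b\delta^\top\Big(\sum_i\eta_{ib}u_i(w)^2x_{ib}x_{ib}^\top\Big)\delta+\sum_i\alpha_i^2\sum_b\eta_{ib}s_{ib}(w')^2+2\sum_iu_i(w)\alpha_i(\mathbf Ny)_i ,
$$
where $y=(\delta_{B_b}\otimes w'_{B_b})_b$ satisfies $\|y\|_2\le\sqrt d\|\delta\|_2$.

By (14), (13) and (12), respectively, each of the three terms is at most $\Lambda\tau\|\delta\|_2^2$ in absolute value. By (13), we also have $|\sum_a\eta_a\ell_i''(z_i)s_a^2|\le\Lambda n\tau$. The exceptional event has probability $Cn^{-9}$, and both integrands in (3) are always bounded by $Cn^2\tau$. Hence
$$
|T(t)|\le\Lambda n\tau+\Lambda\,\mathbb E\langle\|w-w'\|_2^2\rangle .
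$$
Conditionally on the array, Lemma 11 with $\Theta=1$ bounds the last expectation by $Cn\tau$. ∎

## Appendix C. Proof for applications

### C.1. Proof of Corollary 9

The following lemma extends Theorem 1 to any loss that becomes Lipschitz when capped. It takes the place of the association inequality used by Han and Shen (2023).

**Lemma 13.** *Let $\ell_i,\tilde\ell_i$ be continuous and nonnegative, with $\ell_i\wedge B\le\tilde\ell_i\le\ell_i$ for some $B>0$. Let $\tilde H^*_{\mathcal S}$ be the minimized risk for the losses $\tilde\ell_i$. For any design with independent rows,*
$$
\mathbb E|H^*_{\mathcal S}-\tilde H^*_{\mathcal S}|\le\frac1n\sum_i\sup_{w\in\mathcal S}\mathbb E\big(\ell_i(X_i^\top w)-B\big)_+ .
$$

*Proof.* By monotonicity, it suffices to take $\tilde\ell_i=\ell_i\wedge B$. Cap the losses one at a time. At step $i$, condition on the other rows and let $W$ be the rest of the unnormalized objective. Then
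$$
\inf(W+\ell_i\wedge B)=\inf(W+\ell_i)\wedge(\inf W+B).
$$
The decrease at this step is thus $(\inf(W+\ell_i)-\inf W-B)_+$. For an $\epsilon$-minimizer $w_0$ of $W$, this is at most $(\ell_i(X_i^\top w_0)-B)_++\epsilon$. Since $w_0$ does not depend on $X_i$, we can integrate over $X_i$ and let $\epsilon\to0$. ∎

To prove the corollary, take $B=\nu^2$ and
$$
\tilde\ell_i(z)=(z-\xi_i)^2-(|z-\xi_i|-\nu)_+^2.
$$
The loss $\tilde\ell_i/(2\nu)$ is $1$-Lipschitz and $\nu^{-1}$-smooth. Since $\nu\ge L$, Theorem 1(b) gives the first term of the claimed bound.

Let $\varepsilon=\sigma^{1-2/r}$. Use the truncation in Section A.1 to write $X_i^\top w=\bar z+z'$, with $\bar z=\bar X_i^\top w$. Then
$$
\big((\bar z+z'-\xi_i)^2-\nu^2\big)_+\le(4\bar z^2-\nu^2/2)_++4z'^2+2\xi_i^2\mathbf 1\{|\xi_i|>\nu/2\}.
$$
By (5), $\mathbb Ez'^2\le CL^2\varepsilon^2$. The variable $\bar z$ has variance at most $CL^2$ and is a sum of independent centered terms bounded by $CL$. Bernstein's inequality gives
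$$
\mathbb E(4\bar z^2-\nu^2/2)_+\le CL^2e^{-c\nu/L}\le CL^2\sigma
$$
when $C_1$ is large. Both bounds are at most $C\nu L\varepsilon$. The same argument applies to $\mathbf G$ with $z'=0$. Applying Lemma 13 to both designs completes the proof. ∎

### C.2. Proof of Theorem 10

Use the new value of $\sigma$, and carry out Steps 1 and 4 of Section A.1 directly for $\mathbf X$ and $\mathbf G$. With $\tau$ and $\kappa'$ as defined there and $h=\log(e/\tau)$, we have
$$
n^{-1/2}\le\sigma\le\tau,\qquad \kappa'\sigma^2\le C\tau^3,\qquad \sigma^4\le\tau^6.
$$

We now truncate separately for each $w\in\mathcal W$. Put $v_b=|B_b|/n$ and
$$
E_a(w)=X_a^\top w\,\mathbf 1\{|X_a^\top w|>2M\sigma\},\qquad U_a(w)=X_a^\top w-E_a(w)+\mathbb EE_a(w).
$$
We have $\|X_a^\top w\|_{\psi_2}\le M\sqrt{v_b}$ and $\sigma^2\ge v_b\log(e/v_b)$. The event in the indicator therefore has probability at most $2v_b^4$. Cauchy–Schwarz gives
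$$
\mathbb Ee^{|E_a(w)|/\sigma}\le1+Cv_b^2,\qquad \mathbb EE_a(w)^2\le Cv_b^3.
$$
The first bound yields $\mathbb E\max_w\sum_a|E_a(w)|\le\sigma(\log|\mathcal W|+Cn)$. Thus passing to $U$ costs at most $C\sigma h$ in $L^1$.

Couple the Gaussian versions of the original and truncated arrays by matching their joint covariance. By the second bound, their row sums differ by independent Gaussian processes with variances at most $C\sigma^2$. The Gaussian maximal inequality over $\mathcal W\times\{\pm1\}^n$ bounds the cost of this replacement by $C\sigma\sqrt h$.

It remains to compare $U$ with its Gaussian version. Form $U^{[j]}$ by replacing each $U_a$ with $2^j$ independent copies of $2^{-j/2}U_a$, all placed in row $i$. Adding the entries of $U^{[j+1]}$ in pairs leaves $\mathsf m$ unchanged and gives an array with the same entrywise covariances as $U^{[j]}$. For this pair of arrays, the entries are bounded by $C2^{-j/2}\sigma$, and
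$$
\Gamma_2\le C,\qquad\Gamma_4\le C2^{-j}\sigma^2,\qquad\Gamma_6\le C4^{-j}\sigma^4 .
$$
Proposition 6 and Lemma 5 apply with $2^{-j/3}\tau$ and $h+j$ in place of $\tau$ and $h$. Hence
$$
\sum_{j\ge0}|\mathbb E\mathsf m(U^{[j+1]})-\mathbb E\mathsf m(U^{[j]})|\le C\sum_{j\ge0}2^{-j/3}\tau(h+j)^2\le C\tau h^2 .
$$
For fixed $n$ and $\mathcal W$, the row sums of $U^{[j]}$ converge in law to their Gaussian versions and have bounded second moments. Since $\mathsf m$ is Lipschitz in the row sums, the expectations converge. The variance bound $Ch/n$ of Lemma 5 holds uniformly in $j$ and passes to the limit. Adding the errors proves the theorem. ∎
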